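# A short proof of the characterization of trioids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trioid is a finite independence system on which the 3-step greedy algorithm is optimal for every real weight function. Kabadi and Punnen characterized trioids by eight exchange conditions. We give a short, self-contained proof of their theorem by showing that the optimality of the algorithm and the eight conditions are each equivalent to one axiom on the sets at which matroid augmentation fails. The proof shows that four of the conditions are redundant. We also show that rank inequalities and nonnegativity do not always describe the trioid polytope, and we supply the missing inequalities.

*Key words:* Trioid, matroid, greedy algorithm, independence system, exchange axiom

## 1. Introduction

Let $E$ be a set of $n$ elements and let $\mathcal F$ be a nonempty family of subsets of $E$ that is closed under taking subsets. The pair $(E,\mathcal F)$ is an *independence system*, and the members of $\mathcal F$ are its *independent* sets. Given $w:E\to\mathbb R$, we seek an independent set $X$ of maximum weight $w[X]=\sum_{e\in X}w(e)$.

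By the work of Rado [5] and Edmonds [1], the greedy algorithm solves this problem for all $w$ exactly when $(E,\mathcal F)$ is a matroid. Jenkyns [2] and Korte and Hausmann [4] bounded its error on other independence systems. Kabadi and Punnen [3] studied a version that scans three elements at a time, and gave the name *trioid* to the systems on which this version is always optimal. Their main result [3, Theorem 14] characterizes trioids by the conditions listed as (A1)–(A8) in Section 3.

The proof in [3] is the only one we know of. It obtains necessity from seven weight constructions. For sufficiency, it first shows that all eight conditions survive deletion and the contraction of three-element sets. It then takes a smallest counterexample and compares a greedy solution with an optimal one. There are three cases, according to their relative sizes, and each has several subcases.

In this paper we first determine what happens at a set $Y$ where matroid augmentation fails. In a trioid, such a set is maximal, it is one element short of the largest independent size, and any one of its elements can be traded for any two outside it. The eight conditions follow quickly from this description. So does the optimality of the algorithm, because the usual matroid argument can break down only when such a set $Y$ consists of the heaviest elements of $E$, and then a single triplet decides the optimum. The proof uses two weight constructions and needs neither contraction nor induction on the ground set.

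No result of [3] is assumed, but some ideas are borrowed. Testing augmentation with nearly equal weights is classical, and our first construction is adapted from [3, Theorems 5 and 7]. Lemma 1(2) and the first step of Lemma 2 carry the ideas of [3, Theorem 4 and Corollary 6] from the first triplet to later ones. Summation by parts over initial segments is the standard way to analyze greedy algorithms; see [1, 4].

Sections 2 and 3 contain the whole proof. Section 4 applies it to correct the description of the trioid polytope in [3].

## 2. Notations and Basic Definitions

We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X-\{e\}$. All congruences are modulo 3. The *rank* $r(A)$ is the largest size of an independent subset of $A$.

**The 3-step greedy algorithm** [3].

1. Number the elements $1,\dots,n$ so that $w(1)\ge\dots\ge w(n)$.
2. Cut this list into *triplets* $\{1,2,3\},\{4,5,6\},\dots$, of which the last may be shorter.
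3. Start from $S=\emptyset$. For each triplet in turn, add to $S$ a heaviest subset of the triplet among those that keep $S$ independent. Output the final set $S$.

A *run* is an execution with some resolution of the ties in Steps 1 and 3. No run selects an element of negative weight.

**Definition 1.** An independence system is a *trioid* if, for every $w:E\to\mathbb R$, every run outputs an independent set of maximum weight.

No rule for ties is fixed in [3], and the choice makes no difference. Our necessity proof uses just one optimal run for each $w$, while our sufficiency proof covers all runs.

**Definition 2.** For $X,Y\in\mathcal F$, we say that $X$ *blocks* $Y$ if $|X|>|Y|$ and $Y+\ell\notin\mathcal F$ for every $\ell\in X-Y$. A set is *blocked* if some set blocks it.

Matroids are the independence systems with no blocked set. If $X$ blocks $Y$, then $Y\not\subseteq X$, so $Y\neq\emptyset$ and $|X-Y|\ge2$.

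With the numbering of Step 1, put $E_t=\{1,\dots,t\}$ and $w(n+1)=0$. Summation by parts gives

$$
w[X]=\sum_{t=1}^{n}\bigl(w(t)-w(t+1)\bigr)\,|X\cap E_t|. \tag{1}
$$

Thus, for positive weights, $w[X]\le w[Z]$ whenever $|X\cap E_t|\le|Z\cap E_t|$ for all $t$.

## 3. Independence Axioms for Trioids

We begin with the conditions of Kabadi and Punnen. In [3], Theorem 5 gives (A1)–(A2), Theorem 7 gives (A3)–(A5), Theorem 9 gives (A6), and Theorem 11 gives (A7)–(A8).

Whenever $X$ blocks $Y$:

- **(A1)** $|Y|\equiv1$.
- **(A2)** $Y-i+j+p\in\mathcal F$ for all $i\in Y$ and distinct $j,p\in X-Y$.

Whenever $X$ blocks $Y$, $R\subseteq Y$ and $|R|\equiv0$:

- **(A3)** $R+i+j+p\in\mathcal F$ for all distinct $i,j\in Y-R$ and all $p\in E-Y$.
- **(A4)** For all $i\in Y-R$ and distinct $j,p\in E-Y$, at least one of $R+i+j$, $R+i+p$, $R+j+p$ is independent.
- **(A5)** If in (A4) also $R+i\subseteq X$, then $R+i+j$ or $R+i+p$ is independent.

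Whenever $X,Y\in\mathcal F$ and $e\in Y-X$:

- **(A6)** If $|X-Y|\ge2$, then $X+e-x-y\in\mathcal F$ for some distinct $x,y\in X-Y$.
- **(A7)** If $|X-Y|=2$ and $X+e-x\notin\mathcal F$ for both $x\in X-Y$, then $X+e-j\in\mathcal F$ for all $j\in X\cap Y$.
- **(A8)** Under the hypotheses of (A7), if $|X\cap Y|\equiv0$ and $Y-X=\{e,f\}$ with $f\ne e$, then $X+f\in\mathcal F$.

Our proof passes through the following axiom.

**Axiom (T).** Every blocked set $Y$ has these properties:

- **(T1)** $|Y|\equiv1$.
- **(T2)** $Y$ is maximal in $\mathcal F$, and no independent set has more than $|Y|+1$ elements.
- **(T3)** Every proper subset of $Y$ stays independent when at most two elements of $E-Y$ are added to it.

**Lemma 1.** *Suppose that $(E,\mathcal F)$ is a trioid, or that it satisfies (A1), (A4), (A6) and (A8). Let $Y$ be blocked, let $i\in Y$, and let $j,p$ be distinct elements with $Y+j,\,Y+p\notin\mathcal F$. Put $Z=Y-i+j+p$. Then:*

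1. *$|Y|\equiv1$ and $Z\in\mathcal F$.*
2. *For every $f\in E-(Y\cup Z)$, we have $Y+f\in\mathcal F$ if and only if $Z+f\in\mathcal F$.*

**Proof.** Suppose first that $(E,\mathcal F)$ is a trioid, and let $X$ block $Y$. Give the elements of $X\cup Y\cup\{j,p\}$ distinct weights in $(1,1+1/n)$, so that the order begins with $Y-i$ and continues with $i,j,p$. Give all other elements weight $-1$. A run that selects all of $Y$ outputs $Y$, and $w[Y]<|Y|+1<w[X]$. So an optimal run does not select all of $Y$.

However, the run selects in full every triplet contained in $Y$. If $|Y|\equiv2$, it also selects the last two elements of $Y$, since these form the heaviest proper subset of their triplet and $Y+j\notin\mathcal F$. Hence $|Y|\equiv1$, and $i$ is rejected from the triplet $\{i,j,p\}$. The choice $\{i\}$ is feasible and beats both $\{j\}$ and $\{p\}$, so the run chooses $\{j,p\}$. This proves part (1).

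For part (2), use the weights

$$
w(\ell)=\begin{cases}
8 & \ell\in Y-i,\\
5\text{ or }7 & \ell=i,\\
3 & \ell\in\{j,p\},\\
2 & \ell=f,\\
-1 & \text{otherwise.}
\end{cases}
$$

Only $f$ can be selected after the triplet $\{i,j,p\}$. If $w(i)=5$, the solution after this triplet is $Z$, and $w[Z]<w[Y+f]$. So $Y+f\in\mathcal F$ forces $Z+f\in\mathcal F$. If $w(i)=7$, the solution after this triplet is $Y$, and $w[Y]<w[Z+f]$. This gives the converse.

Now suppose instead that the four conditions hold. Part (1) follows from (A1) and from (A4) with $R=Y-i$. If $Y+f\in\mathcal F$, then (A8) for the pair $(Z,Y+f)$ and $e=i$ gives $Z+f\in\mathcal F$. If $Z+f\in\mathcal F$, then (A6) for the pair $(Z+f,Y)$ and $e=i$ shows that one of $Y+j$, $Y+p$, $Y+f$ is independent, and it must be $Y+f$. ■

**Lemma 2.** *Under either hypothesis of Lemma 1, Axiom (T) holds.*

**Proof.** Property (T1) is contained in Lemma 1(1). Let $X$ block $Y$, choose $i\in Y$ and distinct $j,p\in X-Y$, and put $Z=Y-i+j+p\in\mathcal F$.

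Let $f\notin Y\cup Z$. If one of $Y+f$ and $Z+f$ is independent, then both are, and $Z+f$ blocks $Y+f$. This contradicts (T1), as $|Y+f|\equiv2$. The sets $Y+j$, $Y+p$ and $Z+i$ are dependent too, so both $Y$ and $Z$ are maximal. An independent set larger than $Z$ would therefore block $Z$, which is impossible as $|Z|\equiv2$. This proves (T2).

Since $Y$ is maximal, Lemma 1(1) now applies to every $i\in Y$ and all distinct $j,p\in E-Y$. Taking subsets gives (T3). ■

**Lemma 3.** *Axiom (T) implies (A1)–(A8).*

**Proof.** Condition (A1) is (T1). Conditions (A2)–(A5) follow by applying (T3) to $Y-i$, $R+i+j$, $R$ and $R+i$, respectively. These subsets of $Y$ are proper: in (A3) we have $|R+i+j|\equiv2$, and in (A5) we have $R+i\subseteq X$ but $Y\not\subseteq X$.

For the other conditions, extend $(X\cap Y)+e$ to a maximal independent subset $W$ of $X+e$. If $|W|<|X|$, then $X$ blocks $W$. So in all cases $|W|\ge|X|-1$, by (T2). Thus $W$ omits at most two elements of $X+e$, all from $X-Y$, and (A6) follows.

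Under the hypotheses of (A7), $W$ equals $(X\cap Y)+e$ and is blocked by $X$. Then (T3) gives $X+e-j=(W-j)\cup(X-Y)\in\mathcal F$ for $j\in X\cap Y$, which is (A7). Moreover, $W\subseteq Y$ and $W$ is maximal in $\mathcal F$. Hence $Y-X=\{e\}$, and (A8) holds vacuously. ■

For the next lemma, note that reordering equal weights inside a triplet does not affect a run. If the run has output $G$, we may therefore assume:

$(*)$ *Among elements of equal weight in the same triplet, those of $G$ come first.*

**Lemma 4.** *Suppose that (T) holds and that all weights are positive. Let $G$ be the output of a run, numbered as in $(*)$. Then $|G\cap E_t|=r(E_t)$ for all $t$, or some initial segment $E_q$ is blocked.*

**Proof.** Suppose that the first alternative fails. Take the least $t$ for which $S=G\cap E_t$ has fewer than $r(E_t)$ elements. Since $r(E_t)\le r(E_{t-1})+1$, we have $t\notin G$, and $S$ is a largest independent subset of $E_{t-1}$. We claim that $S$ or $S+t$ is blocked.

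If $S+t\notin\mathcal F$, then a largest independent subset of $E_t$ blocks $S$. If $S+t\in\mathcal F$, the run could have finished the triplet of $t$ with the solution $S+t$. So the elements of $G$ that follow $t$ in this triplet have total weight at least $w(t)$. By $(*)$, each is strictly lighter than $t$, so there are two of them, $t+1$ and $t+2$. Neither can be added to $S+t$, since the result would beat the solution $S\cup\{t+1,t+2\}$ that was chosen. Thus that solution blocks $S+t$, and the claim is proved.

Let $Y\in\{S,S+t\}$ be blocked. Suppose that $j<i$ with $j\notin Y$ and $i\in Y$. Then $j<t$, and by (T3) the set $Y-i+j$ is independent. It has more elements in $E_j$ than $G$ does, contrary to the choice of $t$. Hence $Y$ is an initial segment. ■

We can now prove the theorem of Kabadi and Punnen, which is the equivalence of (a) and (b) below.

**Theorem 5.** *For a finite independence system $(E,\mathcal F)$, the following are equivalent.*

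- *(a) It is a trioid.*
- *(b) It satisfies (A1)–(A8).*
- *(c) It satisfies (A1), (A4), (A6) and (A8).*
- *(d) It satisfies Axiom (T).*

**Proof.** By Lemma 2, each of (a) and (c) implies (d). By Lemma 3, (d) implies (b), which contains (c). It remains to show that (d) implies (a).

Consider any run, with output $G$. Elements of nonpositive weight are scanned last. Discarding them leaves a run of the same value on the system restricted to the positive elements. That system has the same optimal value and still satisfies (T), since its blocked sets are blocked in $(E,\mathcal F)$. So we may assume that all weights are positive, and apply Lemma 4.

If $|G\cap E_t|=r(E_t)$ for all $t$, then $G$ is optimal by equation (1). Otherwise some $Y=E_q$ is blocked. Then $q\equiv1$, $n\ge q+2$, and (T3) gives

$$
Z=E_{q-1}\cup\{q+1,q+2\}\in\mathcal F. \tag{2}
$$

By (T2), every independent set $X\ne Y$ misses an element of $E_q$ and has at most $q+1$ elements. Hence $|X\cap E_t|\le|Z\cap E_t|$ for all $t$, so $w[X]\le w[Z]$. Thus $Y$ or $Z$ is optimal.

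The run selects all of $E_{q-1}$ and then scans $\{q,q+1,q+2\}$, where both $Y$ and $Z$ are available to it. Therefore $w[G]\ge\max\{w[Y],w[Z]\}$, and $G$ is optimal. ■

## 4. Trioid polytope

For $x\in\mathbb R^E$, write $x[A]=\sum_{e\in A}x_e$. Theorem 16 of [3] asserts that, for a trioid, the convex hull of the incidence vectors of the independent sets is given by

$$
x\ge0,\qquad x[A]\le r(A)\quad\text{for all }A\subseteq E. \tag{3}
$$

These inequalities do not always suffice.

**Example 1.** Let $E=\{1,2,3,4\}$, with maximal independent sets $\{1\}$, $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$. The only blocked set is $\{1\}$ and (T) holds, so this is a trioid. The point $(\frac12,\frac12,\frac12,\frac12)$ satisfies (3). It violates $2x_1+x_2+x_3+x_4\le2$, which holds for every independent set.

**Theorem 6.** *For a trioid, the convex hull of the incidence vectors of the independent sets is given by (3) together with*

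$$
x[E]+x[Y]\le2|Y|\quad\text{for every blocked set }Y. \tag{4}
$$

**Proof.** The inequalities are valid, (4) by (T2). Let $x$ satisfy (3) and (4). It suffices to show, for every $w$, that $w\cdot x$ is at most the weight of some independent set. Restricting both the system and $x$ to the elements of positive weight, we may assume that $w$ is positive. We use Lemma 4 and the vector form of (1), namely

$$
w\cdot x=\sum_{t=1}^n\bigl(w(t)-w(t+1)\bigr)\,x[E_t].
$$

In the first alternative of Lemma 4, this gives $w\cdot x\le w[G]$.

In the second, let $Y=E_q$ be blocked and define $Z$ by (2). Put $\lambda=\max\{0,\,x[Y]-q+1\}\in[0,1]$ and $z=\lambda\chi^Y+(1-\lambda)\chi^Z$, where $\chi$ denotes an incidence vector. Then

$$
z[E_t]=\begin{cases}
t & t<q,\\
q-1+\lambda & t=q,\\
q & t=q+1,\\
q+1-\lambda & t\ge q+2.
\end{cases}
$$

In each case $x[E_t]\le z[E_t]$. The first two cases follow from (3) and the definition of $\lambda$. The third holds because $Y$ is maximal, so that $r(E_{q+1})=q$. For the fourth, (T2), (3) and (4) give

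$$
x[E]\le\min\{q+1,\;2q-x[Y]\}=q+1-\lambda.
$$

Hence $w\cdot x\le w\cdot z\le\max\{w[Y],w[Z]\}$. ■

The rank function is called *almost submodular* in [3] if $r(A)+r(B)\ge r(A\cup B)+r(A\cap B)$ for all $A,B$, with a deficit of 1 allowed when $|A\cap B|\equiv1$. It is conjectured there that every independence system with this property is a trioid. The next example shows that this is false.

**Example 2.** Let $E=\{1,2,3,4\}$, with maximal independent sets $\{1,4\}$ and $\{2,3\}$. The set $\{1\}$ is blocked but not maximal, so the system is not a trioid. Its rank function is nevertheless almost submodular. For $|A\cap B|\le1$, the required inequality is $r(A)+r(B)\ge r(A\cup B)$, which always holds. For $|A\cap B|\ge2$, either the sets are nested and equality holds, or both have three elements and hence have the maximum rank 2.

## 5. Conclusion

Axiom (T) describes how a trioid can fail to be a matroid. It gives a direct proof of the characterization of Kabadi and Punnen, valid for all real weights and any resolution of ties, and it shows that (A2), (A3), (A5) and (A7) follow from the other four conditions. It also yields a linear description of the trioid polytope, with one inequality for each blocked set in addition to (3). We have not addressed the question, raised in [3], of algorithms that scan four or more elements at a time.
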